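# Sharp Limits on the String Stability of Undirected Vehicular Platoons Under Shared-Gain Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we ask how much a platoon gains when neighbor information is supplemented by global scalars, such as error norms. We study third-order vehicles with mismatched disturbances on undirected topologies, with errors measured relative to the leader. The controllers use relative feedback of fixed range, with gains that are common to all vehicles but may be scheduled arbitrarily from global information. Let $J$ be the number of octaves occupied by the spectrum of the topology matrix. We prove that $l_2$ weak string stability, with controller states included in the initial condition, is achievable in this class if and only if the control authority is at least of order $\sqrt J$. An ideal sliding-mode backstepping law using one global norm attains this threshold. The threshold is constant on bounded-degree expanders with a single leader link, and of order $\sqrt{\log N}$ for a bidirectional platoon of $N$ followers. Finally, we fix the authority of this law and let matched disturbances reach a fraction $\theta<1$ of it. For small error tolerances, the admissible initial error of the bidirectional platoon is then of exact order $N^{-\nu}$, where $\nu=(1-\sqrt{1-\theta^2})/(1+\sqrt{1-\theta^2})$.

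## I. Introduction

A platoon controller is compositional if it needs no redesign when vehicles join or leave. This property is most useful when the stability guarantees also survive such changes. The notion of $l_2$ weak string stability [1] expresses that requirement through error bounds independent of the platoon length.

Song, Welikala, Antsaklis and Lin [2] pursued this goal under mismatched disturbances, using adaptive backstepping and a vector string Lyapunov function (VSLF). Their architecture is unusual: each vehicle combines neighbor data with two global error norms, which normalize the adaptive laws. With fixed gains, however, their stability condition requires the smallest eigenvalue of the topology matrix to stay away from zero. It is natural to ask whether global scalars can remove this requirement, and at what cost.

The known impossibility results do not settle this question. Tegling, Bamieh and Sandberg [3] showed that the standard third-order linear consensus law with fixed gains loses stability in large undirected leader-follower networks of bounded degree. This happens even on expanders [4]. Their argument does not cover state-dependent gains, and multi-hop linear feedback can restore stability at every size [5]. Farnam and Sarlette [6] treated nonlinear homogeneous controllers in discrete time. Their proof uses the finite propagation speed of information, which a global norm removes.

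Our design combines the topological sliding variable of Wu et al. [7] with classical unit-vector feedback [8]. The closest mathematical work is by Gupta, Balakrishnan and Ramdas [9]. They proved that, in sufficiently high dimension, gradient flow on a quadratic with condition number $\kappa$ has worst-case relative path length of order $\sqrt{\log\kappa}$. We take from them the path-length viewpoint and the use of widely separated eigenvalues. Their result concerns one undisturbed first-order flow. Here we must handle every gain schedule of a higher-order, multi-hop controller, as well as disturbances.

Our contributions, all for undirected topologies and leader-relative errors, are as follows:

1. Every string stable shared-gain controller needs authority of order at least $\sqrt J$. The gains may be unbounded, of either sign, or noncausal. Any controller states are counted in the initial condition.
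2. A static sliding-mode law with one global norm attains this bound on every topology. In particular, it scales on expanders with one leader link, where the linear laws of [3], [4] fail.
3. For this law with fixed authority and small error tolerances, we find the exact exponent of error amplification in the bidirectional platoon under bounded matched disturbances.

Section II sets up the problem, and Section III contains the results and proofs. Section IV applies them to three topologies, and Section V concludes.

## II. Background

### A. Notations

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $|\cdot|_{\rm op}$ for the operator norm. For signals, $\|\boldsymbol\omega\|^2=\int_0^\infty|\boldsymbol\omega|^2dt$ and $\|\boldsymbol\omega\|_\infty=\operatorname{ess\,sup}_t|\boldsymbol\omega(t)|$. The symbol $\preceq$ denotes componentwise inequality, and $\asymp$ denotes equality up to constant factors.

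For $\mathbf y\ne\mathbf 0$, let $\operatorname{sgn}(\mathbf y)=\mathbf y/|\mathbf y|$. We take $\operatorname{sgn}(\mathbf 0)$ to be the closed unit ball and use Filippov solutions [10]. Differential relations hold almost everywhere.

### B. Preliminary Definitions

Let $\mathcal L$ be the Laplacian of the graph on the $N$ followers. Let $\mathcal P$ be the diagonal zero-one matrix marking the followers linked to the leader, and put $\mathcal H=\mathcal L+\mathcal P$.

**Assumption 1.** The follower graph is undirected, and every follower is reachable from the leader.

Thus $\mathcal H=\mathcal H^T>0$. We denote its eigenvalues by $\lambda_1\le\dots\le\lambda_N$, its orthonormal eigenvectors by $\boldsymbol\psi_k$, and its condition number by $\kappa=\lambda_N/\lambda_1$.

**Definition 1** (*Octave count*). $J=J(\mathcal H)$ is the number of integers $j$ for which $[2^j,2^{j+1})$ contains an eigenvalue of $\mathcal H$.

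Consider a family of closed-loop platoons indexed by $N$, with tracking error $\mathbf e$, disturbance $\boldsymbol\omega$ and full state $X$. The full state includes any controller states, and solutions are assumed to exist for all $t\ge0$.

**Definition 2** (*$l_2$ weak string stability*, cf. [1], [2]). The family is $l_2$ weakly string stable if, for each $\epsilon>0$, there are $\delta_1,\delta_2>0$ independent of $N$ such that every solution with $|X(0)|<\delta_1$ and $\|\boldsymbol\omega\|<\delta_2$ satisfies $\sup_t|\mathbf e(t)|<\epsilon$.

### C. Problem Formulation

We use the vehicle model of [2]:

$$
\dot x_i=v_i,\qquad \dot v_i=a_i+d_{vi},\qquad \dot a_i=f_i(v_i,a_i)+g_i(v_i)u_i+d_{ai}.
$$

The functions $f_i$ and $g_i>0$ are known, and the leader, indexed by $0$, has constant acceleration. Let $w_i=f_i+g_iu_i$ be the commanded jerk, and let $o_i$ be the desired distance from the leader. The errors $p_i=x_0-x_i-o_i$, $q_i=v_0-v_i$ and $r_i=a_0-a_i$ obey

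$$
\dot{\mathbf p}=\mathbf q,\qquad \dot{\mathbf q}=\mathbf r+\mathbf D_v,\qquad \dot{\mathbf r}=-\mathbf w+\mathbf D_a. \tag{1}
$$

Here $\mathbf D_v=-[d_{vi}]$ is the mismatched disturbance and $\mathbf D_a=-[d_{ai}]$ is the matched one. We set $\mathbf e=(\mathbf p,\mathbf q,\mathbf r)$ and $\boldsymbol\omega=(\mathbf D_v,\mathbf D_a)$.

**Definition 3** (*Shared-gain controller*). Fix $n\ge3$, $m\ge1$ and $A_c\in\mathbb R^{(n-3)\times(n-2)}$, independently of $N$. Collect the controller states in $\Xi\in\mathbb R^{N\times(n-3)}$ and put $X=[\mathbf p,\mathbf q,\mathbf r,\Xi]$. A controller is *shared-gain* if its solutions satisfy

$$
[\mathbf w,\dot\Xi]=\Xi A_c+U, \tag{2}
$$

$$
U(t)=\sum_{j=1}^m\mathcal H^jX(t)C_j(t), \tag{3}
$$

with $U$ locally integrable and arbitrary gains $C_j(t)\in\mathbb R^{n\times(n-2)}$. To allow sliding motions, we require (3) only when $[\mathcal HX,\dots,\mathcal H^mX]$ has full column rank. At other instants, $U$ need not have this form.

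The controller has *authority* $\rho$ if, along undisturbed solutions with $|X(0)|\le1$, we have $|U(t)|\le\rho$ for as long as $|\mathbf e|$ has stayed at most $1$.

The gains may depend on $N$, on $\mathcal H$ and on the whole trajectory. For a static controller, $n=3$ and $U=\mathbf w$, so the authority bounds the norm of the commanded jerk.

**Remark 1.** Take the controller of [2] with gains $\mathbf K_i=k_iI$, as in its simulations. Put $\Xi=[\hat{\mathbf D}_v,\hat{\mathbf D}_a]$, $\bar{\mathbf e}_2=\mathcal H(\mathbf q+k_1\mathbf p)$ and $\bar{\mathbf e}_3=\mathbf r+k_2\bar{\mathbf e}_2+\hat{\mathbf D}_v$. This controller is shared-gain with $n=5$, $m=2$ and

$$
U=\big[k_3\mathcal H\bar{\mathbf e}_3,\ \epsilon_1\mathcal H\operatorname{sgn}(\bar{\mathbf e}_2),\ \epsilon_2\operatorname{sgn}(\mathcal H\bar{\mathbf e}_3)\big].
$$

Its estimates are stable filters with bounded inputs. Hence fixed parameters and bounded degrees give an authority independent of $N$.

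**Remark 2.** The analysis in [2] uses the synchronization errors $(\mathcal H\mathbf p,\mathcal H\mathbf q,\mathbf r)$. In those coordinates, no controller can dispense with a spectral gap. Start without disturbances from $\mathbf p=\mathbf r=\mathbf 0$ and $\mathcal H\mathbf q=\delta\boldsymbol\psi_1$. If $|\mathbf r|<\epsilon$ throughout, then

$$
\boldsymbol\psi_1^T\mathcal H\mathbf p(t)\ge\delta t-\lambda_1\epsilon t^2/2.
$$

Keeping this below $\epsilon$ requires $\lambda_1>\delta^2/(2\epsilon^2)$. We therefore work with the leader-relative error $\mathbf e$.

Our objective is to find, for every family of topologies, the least authority that permits string stability.

## III. Main Results

We first prove the lower bound. We then design a controller and show that it attains the bound. Last, we determine how this controller degrades when its authority is held fixed.

### A. String Stability Requires Authority of Order $\sqrt J$

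Shared gains can act appreciably on only a bounded number of previously unaffected spectral scales at once. We exploit this by spreading the initial error over many scales.

**Theorem 1.** Fix $n,m,A_c$ and $M\ge1$. There are $T,c>0$, depending only on these data, with the following property. For every $\mathcal H=\mathcal H^T>0$ and $\delta>0$, there is an initial state with $|X(0)|=\delta$ from which every undisturbed solution of every shared-gain controller with these data satisfies

$$
|\mathbf q(T)|\ge M\delta\qquad\text{or}\qquad\int_0^T|U(t)|\,dt\ge c\,\delta\sqrt{J(\mathcal H)}. \tag{4}
$$

*Proof.* Define the row vectors $X_k=\boldsymbol\psi_k^TX$ and $U_k=\boldsymbol\psi_k^TU$. By (1) and (2),

$$
\dot X_k=X_kA+U_kB,
$$

where $A$ depends only on $A_c$, and $|U_kB|=|U_k|$. Let $\mathbf b_1,\dots,\mathbf b_n$ be the standard basis rows. The free motion from $\mathbf b_3$ is $(t^2/2,t,1,0,\dots,0)$. Set

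$$
T=1+M\sqrt{2n},\qquad G=\max_{|t|\le T}|e^{tA}|_{\rm op},
$$

and choose an integer $\ell$ such that $R=2^\ell$ satisfies $\sqrt R\ge8G^2m\sqrt n$. Let $Q=\lfloor J/(n(\ell+1))\rfloor$.

If $Q=0$, take $X_1(0)=\delta\mathbf b_3$ and all other modes zero. Either $\int_0^T|U|\,dt\ge\delta/G$, or variation of constants gives $|\mathbf q(T)|\ge(T-1)\delta\ge M\delta$. Since $J<n(\ell+1)$, this proves (4). Assume from now on that $Q\ge1$.

*The initial state.* Select one eigenvalue from every $(\ell+1)$-th occupied octave. Consecutive selected eigenvalues have ratio greater than $R$. Form $Q$ disjoint *blocks*, each consisting of $n$ consecutive selected modes. Start the $i$-th mode of every block at $\delta_0\mathbf b_i$, where $\delta_0=\delta/\sqrt{nQ}$. Start all remaining modes at zero.

Call a block $\beta$ *idle* at time $t\le T$ if

$$
\int_0^t\sum_{k\in\beta}|U_k|\,dt'<\frac{\delta_0}{2G^2}.
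$$

Let $Y_\beta$ be the $n\times n$ matrix with rows $X_k$, $k\in\beta$. For an idle block, variation of constants gives $|Y_\beta-\delta_0e^{tA}|\le\delta_0/(2G)$. Its least singular value and its rows therefore satisfy

$$
\sigma_{\min}(Y_\beta)\ge\frac{\delta_0}{2G},\qquad |X_k|\le2G\delta_0. \tag{5}
$$

*The effort on idle blocks.* We claim that, at almost every $t\le T$,

$$
\sum_{\beta\text{ idle}}\ \sum_{k\in\beta}|U_k|\le2\sqrt{nm}\,|U|. \tag{6}
$$

Take any matrices $C_1,\dots,C_m$, not all zero, and put $\Phi(\lambda)=\max_j|C_j|\lambda^j$. The ratio $\Phi(\lambda)/\lambda$ is nondecreasing. The maximizing index changes at no more than $m-1$ points of $(0,\infty)$.

For a block with extreme eigenvalues $\lambda^-$ and $\lambda^+$, consider the interval $[\lambda^-/\sqrt R,\lambda^+\sqrt R]$. Call the block *regular* if this interval contains none of those points. The intervals are disjoint, so at most $m-1$ blocks are irregular.

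On the interval of a regular block, a single index $j$ is maximizing. Comparing terms at $\lambda_k\sqrt R$ and $\lambda_k/\sqrt R$ gives

$$
|C_i|\lambda_k^i\le\Phi(\lambda_k)/\sqrt R\qquad(i\ne j,\ k\in\beta).
$$

If the block is also idle, (5) provides a mode $k\in\beta$ with $|X_kC_j|\ge\delta_0|C_j|/(2G\sqrt n)$. For this mode,

$$
\Big|\sum_{i=1}^m\lambda_k^iX_kC_i\Big|\ge\delta_0\Phi(\lambda_k)\Big(\frac1{2G\sqrt n}-\frac{2Gm}{\sqrt R}\Big)\ge\frac{\delta_0\Phi(\lambda_k)}{4G\sqrt n}>0. \tag{7}
$$

Suppose first that the rank condition in Definition 3 fails. Choose the $C_j$, not all zero, so that $\sum_j\mathcal H^jXC_j=0$. By (7), no idle block is regular. Thus at most $m-1$ blocks are idle, and Cauchy–Schwarz gives (6).

Otherwise, assume $U\ne0$ and use the gains in (3). If no idle block is regular, the same count applies. If one is, take the idle regular block with the largest eigenvalues, and its mode $k$ from (7). At most $m$ idle blocks lie at or above it. They contribute at most $\sqrt{nm}\,|U|$ to (6). Each mode $k'$ of a lower idle block satisfies

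$$
|U_{k'}|\le2Gm\delta_0\Phi(\lambda_{k'})\le2Gm\delta_0\Phi(\lambda_k)\frac{\lambda_{k'}}{\lambda_k}\le\sqrt R\,|U_k|\frac{\lambda_{k'}}{\lambda_k}.
$$

These terms sum to at most $\sqrt R\,|U|/(R-1)\le|U|$. This proves (6).

*The two alternatives.* Suppose that at least $Q/2$ blocks are no longer idle at time $T$. Each received effort $\delta_0/(2G^2)$ while idle, so integration of (6) yields

$$
\int_0^T|U|\,dt\ge\frac{Q\delta_0}{8G^2\sqrt{nm}}=\frac{\delta\sqrt Q}{8G^2n\sqrt m}.
$$

Since $Q\ge J/(2n(\ell+1))$, the second alternative in (4) holds.

Otherwise, at least $Q/2$ blocks are idle at $T$. In each, the mode started at $\delta_0\mathbf b_3$ has velocity error at least $\delta_0(T-1/2)$. Hence $|\mathbf q(T)|\ge\delta_0(T-1/2)\sqrt{Q/2}\ge M\delta$. ∎

### B. Distributed Backstepping Controller Design

**Step 1.** Let $\mathbf e_1=\mathbf p$ and take $-\mathbf p$ as the virtual control for $\mathbf q$. With $\mathbf e_2=\mathbf q+\mathbf p$,

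$$
\dot{\mathbf e}_1=-\mathbf e_1+\mathbf e_2. \tag{8}
$$

**Step 2.** Take $-2\mathbf q-\mathbf p$ as the virtual control for $\mathbf r$. With $\mathbf e_3=\mathbf r+2\mathbf q+\mathbf p$,

$$
\dot{\mathbf e}_2=-\mathbf e_2+\mathbf e_3+\mathbf D_v. \tag{9}
$$

**Step 3.** Since $\mathbf q=\mathbf e_2-\mathbf e_1$ and $\mathbf r=\mathbf e_3-2\mathbf e_2+\mathbf e_1$, we obtain

$$
\dot{\mathbf e}_3=-\mathbf w+\mathbf d,\qquad \mathbf d=\mathbf e_1-3\mathbf e_2+2\mathbf e_3+2\mathbf D_v+\mathbf D_a, \tag{10}
$$

$$
|\mathbf e|\le3|\mathbf e_1|+3|\mathbf e_2|+|\mathbf e_3|. \tag{11}
$$

We choose

$$
\mathbf w=\rho\operatorname{sgn}(\mathcal H\mathbf e_3),\qquad u_i=(w_i-f_i)/g_i. \tag{12}
$$

This is a shared-gain controller with $n=3$, $m=1$ and authority $\rho$. Vehicle $i$ computes $(\mathcal H\mathbf e_3)_i$ from its states relative to its neighbors. The only global signal is $|\mathcal H\mathbf e_3|$, which we assume is available exactly and without delay.

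### C. Stability Analysis Under a Path-Length Norm

We keep the three-component VSLF structure of [2], but change its third component. Define the norms

$$
\Lambda(\mathbf s)=\int_0^\infty|\mathcal He^{-\tau\mathcal H}\mathbf s|\,d\tau,\qquad V_3(\mathbf s)=|\mathbf s|+\frac{\Lambda(\mathbf s)}{2\sqrt J}.
$$

The first is the length of the gradient-flow path from $\mathbf s$. The bound on it below is a variant of the estimate in [9].

**Lemma 1.** We have $|\mathbf s|\le V_3(\mathbf s)\le2|\mathbf s|$. Along (10) and (12), whenever $\mathbf e_3\ne\mathbf 0$,

$$
\frac d{dt}V_3(\mathbf e_3)\le-\frac{\rho}{2\sqrt J}+2|\mathbf d|.
$$

*Proof.* Let $\mathbf s_j$ be the spectral projection of $\mathbf s$ onto $[2^j,2^{j+1})$. Then

$$
\Lambda(\mathbf s)\le\sum_j\int_0^\infty2^{j+1}e^{-2^j\tau}|\mathbf s_j|\,d\tau=2\sum_j|\mathbf s_j|\le2\sqrt J\,|\mathbf s|.
$$

For the derivative, put $k=\rho/|\mathcal H\mathbf e_3|$. As $\eta\downarrow0$,

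$$
\mathbf e_3(t+\eta)=e^{-\eta k\mathcal H}\mathbf e_3(t)+\eta\mathbf d+o(\eta).
$$

The matrix exponential does not increase the Euclidean norm. It decreases $\Lambda$ by

$$
\int_0^{\eta k}|\mathcal He^{-\tau\mathcal H}\mathbf e_3|\,d\tau=\eta\rho+o(\eta).
$$

The triangle inequality for $V_3$ completes the proof. ∎

**Theorem 2.** Let Assumption 1 hold, and put $\Omega=\min\{\|\boldsymbol\omega\|,2\|\boldsymbol\omega\|_\infty\}$. If

$$
36|\mathbf e(0)|+25\Omega<\frac{\rho}{50\sqrt J}, \tag{13}
$$

then every solution of (1) and (12) satisfies

$$
|\mathbf e(t)|\le36e^{-t/2}|\mathbf e(0)|+25\Omega\qquad(t\ge0). \tag{14}
$$

*Proof.* Let $V=[\,|\mathbf e_1|,|\mathbf e_2|,V_3(\mathbf e_3)\,]^T$. While $V_3\le\rho/(50\sqrt J)$, equations (8)–(10) and Lemma 1 give

$$
\dot V\preceq\begin{bmatrix}-1&1&0\\0&-1&1\\2&6&-21\end{bmatrix}V+\begin{bmatrix}0\\|\mathbf D_v|\\4|\mathbf D_v|+2|\mathbf D_a|\end{bmatrix}.
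$$

The last row also holds on $\{t:\mathbf e_3(t)=\mathbf 0\}$, because $\dot V_3=0$ almost everywhere on that set.

Let $S=[4,20,1]V$. Multiplying the matrix by this row gives $[-2,-10,-1]$, so

$$
\dot S\le-S/2+24|\mathbf D_v|+2|\mathbf D_a|\le-S/2+25|\boldsymbol\omega|.
$$

Moreover, (11) and Lemma 1 imply

$$
|\mathbf e|\le S\le26|\mathbf p|+24|\mathbf q|+2|\mathbf r|\le36|\mathbf e|.
$$

The kernel $e^{-t/2}$ has $\mathcal L_2$ norm $1$ and integral $2$. Thus $S(t)$ is bounded by the right side of (14). Since $V_3\le S$, condition (13) prevents $V_3$ from reaching $\rho/(50\sqrt J)$. The estimate therefore holds for all time. ∎

**Corollary 1.** Let $(\mathcal H_N)$ satisfy Assumption 1, and let $\rho_N>0$. A shared-gain controller with authorities $\rho_N$ can make the family $l_2$ weakly string stable, in the sense of Definition 2, if and only if

$$
\inf_N\frac{\rho_N}{\sqrt{J(\mathcal H_N)}}>0. \tag{15}
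$$

When (15) holds, the law (12) with $\rho=\rho_N$ does so.

*Proof.* Sufficiency follows from Theorem 2. For necessity, take $\epsilon=1$ in Definition 2. Apply Theorem 1 with $\delta=\min\{\delta_1,1\}/2$ and $M=1/\delta$. String stability excludes the first alternative in (4). Hence $\rho_NT\ge c\delta\sqrt{J(\mathcal H_N)}$, with $T,c,\delta$ independent of $N$. ∎

### D. The Exact Amplification Exponent Under Fixed Authority

The *bidirectional* topology is the path with only its first follower linked to the leader. Its eigenvalues are

$$
\lambda_k=4\sin^2\frac{(2k-1)\pi}{4N+2}, \tag{16}
$$

so $\kappa\asymp N^2$. For $\theta\in(0,1)$, define

$$
\mu=\sqrt{1-\theta^2},\qquad\nu=\nu(\theta)=\frac{1-\mu}{1+\mu}.
$$

Note that $\theta^2=4\nu/(1+\nu)^2$.

**Lemma 2.** Let $\mathcal R(\mathbf s)=\mathbf s^T\mathcal H\mathbf s/|\mathbf s|^2$ and $W(\mathbf s)=|\mathbf s|\,\mathcal R(\mathbf s)^{\nu/2}$, with $W(\mathbf 0)=0$. Then $W$ is nonincreasing along $\dot{\mathbf s}\in-\rho\operatorname{sgn}(\mathcal H\mathbf s)+\mathbf d$ whenever $|\mathbf d|\le\theta\rho$.

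*Proof.* For $\mathbf s\ne\mathbf 0$, let $\mathbf y=\operatorname{sgn}(\mathcal H\mathbf s)$. Write $\mathbf s=\beta(\mathbf y+\mathbf z)$ with $\beta>0$ and $\mathbf z\perp\mathbf y$. Then

$$
\nabla\ln W=(1-\nu)\frac{\mathbf s}{|\mathbf s|^2}+\nu\frac{\mathcal H\mathbf s}{\mathbf s^T\mathcal H\mathbf s}=\frac{\mathbf g}{\beta(1+|\mathbf z|^2)},
$$

where $\mathbf g=(1+\nu|\mathbf z|^2)\mathbf y+(1-\nu)\mathbf z$. Since $\mathbf g^T\mathbf y=1+\nu|\mathbf z|^2\ge2\sqrt\nu\,|\mathbf z|$,

$$
|\mathbf g|^2\le(\mathbf g^T\mathbf y)^2\Big(1+\frac{(1-\nu)^2}{4\nu}\Big)=\frac{(\mathbf g^T\mathbf y)^2}{\theta^2}.
$$

Hence $\mathbf g^T\dot{\mathbf s}\le-\rho\,\mathbf g^T\mathbf y+\theta\rho|\mathbf g|\le0$. The continuous, nonnegative function $W(\mathbf s(t))$ is thus nonincreasing wherever it is positive, and therefore everywhere. ∎

**Theorem 3.** Fix $\rho>0$ and $\theta\in(0,1)$. There are $C,\epsilon_0>0$, depending only on $\rho$ and $\theta$, such that the following hold for $0<\epsilon\le\epsilon_0$.

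(a) For any topology satisfying Assumption 1, every solution of (1) and (12) with

$$
\|\mathbf D_a\|_\infty\le\theta\rho,\qquad|\mathbf e(0)|+\|\mathbf D_v\|_\infty\le C^{-1}\epsilon\,\kappa^{-\nu/2}
$$

satisfies $\sup_t|\mathbf e(t)|\le\epsilon$.

(b) For the bidirectional topology, consider any law $\mathbf w=\alpha(t,\mathbf e)\operatorname{sgn}(\mathcal H\mathbf e_3)$ with continuous $\alpha$ taking values in $[0,\rho]$. There is a solution with

$$
\|\mathbf D_a\|_\infty\le\theta\rho,\qquad\mathbf D_v=\mathbf 0,\qquad|\mathbf e(0)|\le C\epsilon N^{-\nu}
$$

that reaches $|\mathbf e(t)|>\epsilon$.

Thus the admissible initial error of (12) in the bidirectional platoon is of exact order $\epsilon N^{-\nu}$. No continuous modulation of the amplitude within $[0,\rho]$ improves this order.

*Proof of (a).* Put $\delta=C^{-1}\epsilon\kappa^{-\nu/2}$ and $b_i=3\delta\,2^i$ for $i\ge0$. Since $|\mathbf e_3(0)|\le\sqrt6\,\delta<b_0$, we may let $t_i\in(0,\infty]$ be the first time at which $|\mathbf e_3|=b_i$. Up to $t_i$, equations (8) and (9) give $|\mathbf e_1|,|\mathbf e_2|\le2b_i$. Hence, by (10) and (11),

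$$
|\mathbf d|\le\theta\rho+11b_i,\qquad|\mathbf e|\le13b_i. \tag{17}
$$

Let $\bar b=(1-\theta)\rho/22$. Suppose that $t_k<\infty$ and $b_k\le\bar b$. For $1\le i\le k$, Lemma 2 applies on $[t_{i-1},t_i]$ with

$$
\theta_i=\theta+11b_i/\rho\le(1+\theta)/2.
$$

The norm of $\mathbf e_3$ doubles on that interval, so

$$
\log_2\frac{\mathcal R(\mathbf e_3(t_{i-1}))}{\mathcal R(\mathbf e_3(t_i))}\ge\frac2{\nu(\theta_i)}\ge\frac2\nu-Lb_i.
$$

Here $L$ depends only on $\rho$ and $\theta$, because $1/\nu(\cdot)$ is Lipschitz on $[\theta,(1+\theta)/2]$. Since $\mathcal R\in[\lambda_1,\lambda_N]$, summation gives $\log_2\kappa\ge2k/\nu-2L\bar b$. Equivalently,

$$
2^k\le K_0\kappa^{\nu/2},\qquad K_0=2^{\nu L\bar b}.
$$

Take $C\ge78K_0$ and $\epsilon_0\le\bar b$, and let $k$ be the least integer violating this inequality. Then $b_k\le6K_0\delta\kappa^{\nu/2}\le\epsilon/13\le\bar b$. Consequently $t_k=\infty$, and (17) gives the claim. ∎

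*Proof of (b).* Equality in Lemma 2 requires $|\mathbf z|^2=1/\nu$. This holds if the squared modal amplitudes follow a gamma distribution of shape $\nu$. We discretize that distribution on the spectrum (16). Implied constants below depend only on $\theta$.

*The spectral profile.* Put $\lambda_0=0$ and $h=2\pi/(2N+1)$. By (16), $\sqrt{\lambda_k}-\sqrt{\lambda_{k-1}}\le h$ and $\lambda_N\ge1$. Define

$$
\boldsymbol\phi(\tau)=\sum_{k=1}^N\Big(\int_{\lambda_{k-1}}^{\lambda_k}\lambda^{\nu-1}d\lambda\Big)^{1/2}e^{-\tau\lambda_k/2}\boldsymbol\psi_k,
$$

$$
S_j(\tau)=\boldsymbol\phi^T\mathcal H^j\boldsymbol\phi,\qquad\chi(\tau)=\tau^{-1}+(h^2\tau)^{\nu/2}.
$$

Let $\gamma_j=\int_0^\infty\lambda^{\nu+j-1}e^{-\lambda}d\lambda$, so that $\gamma_1=\nu\gamma_0$ and $\gamma_2=(\nu+1)\gamma_1$. We claim that

$$
\tau^{\nu+j}S_j(\tau)=\gamma_j+O(\chi(\tau))\qquad(j=0,1,2;\ 1\le\tau\le h^{-2}). \tag{18}
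$$

Indeed, the substitution $\lambda=y^2/\tau$ turns the left side into

$$
\int_0^{\sqrt{\tau\lambda_N}}\bar y^{\,2j}e^{-\bar y^2}\,2y^{2\nu-1}dy,
$$

where $\bar y$ is $y$ rounded up to the next point $\sqrt{\tau\lambda_k}$. We have $0\le\bar y-y\le h\sqrt\tau$, and the derivative of $y^{2j}e^{-y^2}$ is $O(e^{-y})$. Replacing $\bar y$ by $y$ therefore costs $O(h\sqrt\tau)$, which is $O(\chi)$ because $\nu<1$. Extending the integral to infinity costs $O(1/\tau)$. This proves (18).

Fix $\chi_1>0$ such that the error in (18) is at most $\gamma_j/2$ whenever $\chi\le\chi_1$.

*A growing curve.* For a constant $K>0$ to be chosen, let

$$
\boldsymbol\sigma(\tau)=a(\tau)\boldsymbol\phi(\tau),\qquad\frac{a'}a=\frac b\tau,\qquad b=\nu-K\chi,
$$

with $a>0$. Since $\boldsymbol\phi'=-\mathcal H\boldsymbol\phi/2$,

$$
2\mu\boldsymbol\sigma'=-\mathcal H\boldsymbol\sigma+\boldsymbol\zeta,\qquad\boldsymbol\zeta=\frac{2\mu b}\tau\boldsymbol\sigma+(1-\mu)\mathcal H\boldsymbol\sigma. \tag{19}
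$$

If $0\le b\le\nu$ and $\chi\le\chi_1$, then (18) gives

$$
\frac{|\boldsymbol\zeta|^2}{|\mathcal H\boldsymbol\sigma|^2}\le F(b)+K_1\chi,\qquad F(b)=\frac{4\mu^2b^2}{\nu(\nu+1)}+\frac{4\mu(1-\mu)b}{\nu+1}+(1-\mu)^2,
$$

with $K_1$ independent of $K$. Using $\nu/(\nu+1)=(1-\mu)/2$, we find that $F(\nu)=\theta^2$ and that $F'\ge2\mu\theta^2$ on $[0,\nu]$.

Choose $K=(K_1+2)/(2\mu\theta^2)$, and then $\tau_0\ge1$ such that

$$
\tau_0^{-1}+\tau_0^{-\nu/2}\le\min\{\chi_1,\theta/2,\nu/K\}.
$$

Put $\tau_1=1/(\tau_0h^2)$. If $\tau_1\le\tau_0$, then $N$ is bounded in terms of $\theta$. In that case, (b) holds with $|\mathbf e(0)|=2\epsilon$ after enlarging $C$.

Otherwise, on $[\tau_0,\tau_1]$ the ratio above is at most $\theta^2-2\chi$. Hence

$$
|\boldsymbol\zeta|\le(\theta-\chi)|\mathcal H\boldsymbol\sigma|. \tag{20}
$$

Also, $\int_{\tau_0}^{\tau_1}\chi\,d\tau/\tau\le1+2/\nu$, so $a(\tau)/a(\tau_1)\asymp(\tau/\tau_1)^\nu$. Combining this with (18) gives

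$$
|\boldsymbol\sigma(\tau)|\asymp|\boldsymbol\sigma(\tau_1)|\,(\tau/\tau_1)^{\nu/2}.
$$

Normalize $a$ so that $|\boldsymbol\sigma(\tau_1)|=3\epsilon$. For a constant $K_2$ depending only on $\theta$,

$$
|\boldsymbol\sigma(\tau)|\le K_2\epsilon(h^2\tau)^{\nu/2}\qquad(\tau_0\le\tau\le\tau_1). \tag{21}
$$

*Realization in the platoon.* Set $\mathbf D_v=\mathbf 0$ and $\mathbf e_3=\boldsymbol\sigma(\tau)$. Starting from $\mathbf e_1=\mathbf e_2=\mathbf 0$ and $\tau=\tau_0$, solve (8) and (9) together with

$$
\dot\tau=\frac{2\mu\alpha}{|\mathcal H\boldsymbol\sigma|}+\frac{(\rho-\alpha)(\theta-\chi)}{|\boldsymbol\sigma'|}.
$$

By (19) and (20), $\boldsymbol\sigma'\ne\mathbf 0$. The right side is thus continuous and lies between two positive constants for $\tau\in[\tau_0,\tau_1]$. By Peano's theorem, a solution exists and reaches $\tau_1$ in finite time. Along it,

$$
\dot{\mathbf e}_3=-\mathbf w+\mathbf d,\qquad\mathbf d=\frac{\alpha\boldsymbol\zeta}{|\mathcal H\boldsymbol\sigma|}+(\rho-\alpha)(\theta-\chi)\operatorname{sgn}(\boldsymbol\sigma'),
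$$

and $|\mathbf d|\le\rho(\theta-\chi)$ by (20).

Define $\mathbf D_a=\mathbf d-\mathbf e_1+3\mathbf e_2-2\mathbf e_3$ until that time, and $\mathbf D_a=\mathbf 0$ afterwards. Then (10) holds. The bound (21) increases with $\tau$, so (8) and (9) show that it also bounds $|\mathbf e_1|$ and $|\mathbf e_2|$. Therefore

$$
|\mathbf D_a|\le\rho(\theta-\chi)+6K_2\epsilon\chi\le\theta\rho,
$$

provided $\epsilon_0\le\rho/(6K_2)$.

Initially, $|\mathbf e(0)|=|\boldsymbol\sigma(\tau_0)|\le C\epsilon N^{-\nu}$ by (21), for $C$ large enough. When $\tau=\tau_1$, we have $|\mathbf e|\ge|\mathbf e_3|/\sqrt6>\epsilon$. ∎

**Remark 3.** The computation in Lemma 2 also applies to inexact gradient flow, $\dot{\mathbf s}=-\mathcal H\mathbf s+\boldsymbol\zeta$ with $|\boldsymbol\zeta|\le\theta|\mathcal H\mathbf s|$. It gives $|\mathbf s(t)|\le\kappa^{\nu/2}|\mathbf s(0)|$, whereas the usual Lyapunov function $\mathbf s^T\mathcal H\mathbf s$ gives the factor $\kappa^{1/2}$. The curve (19) shows that the exponent $\nu/2$ is optimal for every $\theta\in(0,1)$.

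**Remark 4.** Theorem 3 constrains only the amplitude of the disturbance, while [2] also bounds its derivative. This distinction does not affect Theorem 1, which uses no disturbance.

## IV. Examples

The following examples are analytical. The first two use the topologies simulated in [2].

**Bidirectional-leader topology.** The followers form a path and $\mathcal P=I$. The spectrum lies in $[1,5]$, so $J\le3$. A fixed authority suffices, but all $N$ followers need a leader link.

**Bidirectional topology.** By (16), $\kappa\asymp N^2$ and $\lambda_{k+1}/\lambda_k\le9$. Hence $J\asymp\log N$ for $N\ge2$, and authority of order $\sqrt{\log N}$ is necessary and sufficient. By Remark 1, no fixed scalar tuning of the controller in [2] satisfies Definition 2 on this family. The same holds for every static law with fixed gains of the form (3), whatever its fixed range $m$.

With fixed authority and a small fixed tolerance, Theorem 3 gives the following orders for the admissible initial error under (12).

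| Disturbance ratio $\theta$ | $0.28$ | $0.6$ | $0.8$ | $0.96$ |
|---|---|---|---|---|
| Admissible initial error | $N^{-1/49}$ | $N^{-1/9}$ | $N^{-1/4}$ | $N^{-9/16}$ |

**Expanders with one leader link.** Let the follower graphs have degree at most $\Delta$ and algebraic connectivity at least $g>0$. Link exactly one follower to the leader. Testing with the all-ones vector gives $\lambda_1\le1/N$.

The linear law $\mathbf w=\mathcal H(k_1\mathbf p+k_2\mathbf q+k_3\mathbf r)$ with positive gains is asymptotically stable only if $k_2k_3\lambda_1>k_1$ [3], [4]. It therefore fails for large $N$. The Hurwitz hypothesis of [2] also fails, since it requires $k_2\lambda_1>k_1$ for the gains of Remark 1.

However, $\mathcal H\ge\mathcal L$ implies $\lambda_2\ge g$, and Gershgorin's theorem gives $\lambda_N\le2\Delta+1$. Thus

$$
J\le3+\log_2\frac{2\Delta+1}{g}.
$$

The law (12) with any fixed $\rho$ is consequently string stable. The decay rate, disturbance gain and region of validity in Theorem 2 are all uniform in $N$.

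## V. Conclusion

For shared-gain controllers on undirected topologies, we showed that the authority needed for $l_2$ weak string stability of leader-relative errors is of order $\sqrt J$. One global norm attains this order, and further global scheduling of the gains cannot improve it. For the attaining law with fixed authority, we also found the exact small-error amplification exponent of the bidirectional platoon.

The lower bound does not cover vehicle-dependent gains, directed graphs, or exactly initialized controller states. The upper bounds assume ideal sliding and an undelayed norm. Relaxing these restrictions is left for future work.
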